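# Convergence and stabilization of barrier minimizing sequences in ill-posed quadratic programming problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether the logarithmic barrier method produces norm convergent minimizing sequences in ill-posed quadratic problems with active constraints. For deconvolution on the unit ball of $\mathbb R^d$ under the constraint $|u|\le1$ there is a sharp threshold. Suppose that the symbol $\sigma$ is radial, positive and nonincreasing, and that $\sigma(s+1)/\sigma(s)$ has a limit as $s\to\infty$. Then the central path converges for all attainable data if and only if this limit is $1$.

A stronger divergence theorem holds for a class of severely ill-posed operators on an interval, which contains Gaussian convolution, the Laplace transform and the moment operator. If the solution equals one of the bounds on a subinterval, then no nearly central sequence converges on any set of positive measure where the constraint is inactive. In this situation we also find the exact order of the Tikhonov term needed to restore convergence. For an injective operator on the intersection of a ball and a half-space, we compute the asymptotic error of the central path.

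**Key words:** quadratic programming, well-posedness, minimizing sequences, central path, severely ill-posed problems

## 1. Introduction

A minimization problem is *wellposed in the sense of Tikhonov* if it has solutions and all its minimizing sequences approach the solution set in norm. When this fails, one wants to know whether the sequence that is actually computed converges. We study this question for the problem

$$J(u)=\|Au-f\|^2\to\inf,\quad u\in U,\tag{1}$$

where $A:H\to F$ is a bounded linear operator between real Hilbert spaces.

Jaćimović, Krnić and Obradović [8] gave conditions for wellposedness of (1) on the intersection of an ellipsoid and a half-space. In particular, the problem is ill-posed if the range of $A$ is not closed and the quadratic constraint is inactive at a solution. They constructed convergent sequences for the half-space alone.

We consider two sets, each with its logarithmic barrier $\Phi$. The first is

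$$U=\{u:\|u\|\le r,\ \langle c,u\rangle\le\beta\},\qquad \Phi(u)=-\ln(r^2-\|u\|^2)-\ln(\beta-\langle c,u\rangle),\tag{2}$$

where $r>0$, $c\ne0$ and $\beta>-r\|c\|$. In the second, the quadratic constraint is imposed pointwise on a bounded open set $\Omega\subset\mathbb R^d$:

$$U=\{u\in L_2(\Omega;\mathbb R^m):|u(t)|\le1\text{ a.e.}\},\qquad \Phi(u)=-\int_\Omega\ln(1-|u|^2)\,dt.\tag{3}$$

The *central path* consists of the solutions $u_\alpha$ of the problems

$$J(u)+2\alpha\Phi(u)\to\inf,\qquad\alpha>0.\tag{4}$$

Interior point methods follow this path as $\alpha\to0$. Since $\Phi$ is strongly convex, (4) looks like Tikhonov's method. The usual proof does give convergence if $\Phi$ is finite at a solution. It gives nothing if a constraint in (2) is active, or if the constraint in (3) is active on a set of positive measure.

We show that in this case convergence itself, and not just its rate, depends on the degree of ill-posedness. For the set (2), Theorem 3.1 gives an exact spectral criterion. The main results concern the set (3).

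- If $A$ is local up to compact operators, the path approaches the solution set for all $f\in A(U)$. Under an additional condition on the range of $A^*$, it does so for all $f$ (Theorem 3.2). Nothing is assumed about the structure of the solution.
- For a class of injective operators with analytic kernels on an interval, the path oscillates throughout the inactive set as soon as the solution equals one of the bounds on a subinterval (Theorem 3.3). For such solutions it converges only when the problem is wellposed.
- For the convolutions described in the abstract, these two kinds of behavior are separated exactly by exponential decay of the symbol (Theorem 3.4). For example, with the symbol $e^{-|\omega|^p}$, $p>0$, the path converges for all attainable data if and only if $p<1$.

In finite dimensions, convergence of the central path for analytic convex data is treated in [12], and a divergent path for a specially constructed Legendre function is given in [1]. The function space results of [2] and [16] use strong convexity conditions. For ordinary control systems, $L_1$-convergence of a subsequence of barrier controls is stated without strong convexity in [10] and [11]. The argument in [11, Section 5.1] uses continuity of the minimizer of the penalized Hamiltonian up to $\alpha=0$. This continuity is not available where the switching function vanishes, and we do not use these results. Related convergence questions for Burg's entropy with finitely many exact moments are studied in [3] and [9]. Regularization under sign constraints is surveyed in [6].

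The proof of Theorem 3.2 uses the idea of localization by compact commutators, familiar from [14]. The proof of Theorem 3.3 uses invariance under difference quotients, as in de Branges spaces [4], and a form of the Khinchin–Ostrowski theorem [7], which we prove below. Throughout, $A$ and $U$ are known exactly, and only $f$ may be perturbed.

## 2. Preliminaries

We write $U_*$ for the solution set of (1), $R(A)$ for the range of $A$, and $|G|$ for Lebesgue measure. Both sets $U$ are weakly compact, so $U_*\neq\emptyset$. The elements $Au_*$ and $\psi=A^*(Au_*-f)$ do not depend on $u_*\in U_*$.

In this section $U$ is given by (3). For $u_*\in U_*$ put

$$S=\{t:|u_*(t)|<1\},\qquad E=\Omega\setminus S.$$

The optimality condition says that, for almost every $t$,

$$\psi(t)\cdot(v-u_*(t))\ge0\quad\text{whenever }|v|\le1.\tag{5}$$

In particular, $\psi=0$ on $S$. The function $\varphi(u)=-\ln(1-|u|^2)$ has Hessian at least twice the identity, and

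$$\varphi'(u)\cdot(u-v)=\frac{|u-v|^2+1-|v|^2}{1-|u|^2}-1\ge-1\qquad(|u|<1,\ |v|\le1).\tag{6}$$

We call $(u_n)$ a *barrier sequence* if $u_n$ solves (4) with parameter $\alpha_n\to0$ and data $f_n$, where $\|f_n-f\|^2=o(\alpha_n)$. The subdifferential of a convex integral functional on $L_2$ is computed pointwise [5, Proposition 2.16]. Hence $|u_n|<1$ a.e., and

$$A^*(Au_n-f_n)+\alpha_nq_n=0\tag{7}$$

with $q_n=\varphi'(u_n)$.

For $m=1$ we also use a wider class. A sequence with $|u_n|<1$ a.e. is *nearly central* if (7) holds with positive $\alpha_n\to0$, with $\|f_n-f\|^2\le M\alpha_n$, and with

$$q_n=\frac{w_n^+}{1-u_n}-\frac{w_n^-}{1+u_n}+w_n^0,\qquad M^{-1}\le w_n^\pm(t)\le M,\quad|w_n^0(t)|\le M.\tag{8}$$

Here $M\ge1$ is fixed, and the functions $w_n^\pm,w_n^0$ are merely measurable. This class contains the scalar barrier sequences. It also contains feasible primal-dual iterates whose complementarity products stay within fixed multiples of $\alpha_n$.

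For either kind of sequence, put $e_n=u_n-u_*$ and $\nu_n=q_n\cdot e_n$.

**Lemma 2.1.** *For a barrier sequence or a nearly central sequence, $\|Ae_n\|^2=O(\alpha_n)$, and the functions $\nu_n$ are uniformly bounded below and bounded in $L_1$. In particular, the sequence is minimizing and its weak cluster points belong to $U_*$.*

*Proof.* In the first case $\nu_n\ge-1$ by (6). In the second,

$$\nu_n=w_n^+\Big(\frac{1-u_*}{1-u_n}-1\Big)+w_n^-\Big(\frac{1+u_*}{1+u_n}-1\Big)+w_n^0e_n\ge-4M.$$

Multiplying (7) by $e_n$ and using (5), we get

$$\|Ae_n\|^2+\alpha_n\int\nu_n\le\|f_n-f\|\,\|Ae_n\|\le\tfrac12\|f_n-f\|^2+\tfrac12\|Ae_n\|^2.$$

The assertions follow. □

**Lemma 2.2.** *If $u_n\in U$ and $u_n\rightharpoonup u_*$, then $e_n\to0$ in $L_2(E)$. If, in addition, $(u_n)$ is a barrier sequence and $|e_n|^2\to\theta$ in the weak-star topology of $L_\infty$, then*

$$\liminf\int h^2\nu_n\ge2\int h^2\theta-\int_Eh^2\qquad(h\in L_\infty(\Omega)).$$

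*Proof.* On $E$ we have $|e_n|^2\le-2u_*\cdot e_n$, which proves the first assertion. On $S_\varepsilon=\{|u_*|\le1-\varepsilon\}$ we have $\nu_n\ge\varphi'(u_*)\cdot e_n+2|e_n|^2$, and elsewhere $\nu_n\ge-1$. The lower limit is therefore at least

$$2\int_{S_\varepsilon}h^2\theta-\int_{\Omega\setminus S_\varepsilon}h^2.$$

Let $\varepsilon\to0$ and use that $\theta=0$ on $E$. □

The next three lemmas concern functions of one variable. The first will exclude concentration of $\nu_n$ in narrow peaks.

**Lemma 2.3.** *Let $P$ be a finite union of disjoint bounded intervals $(x_j,x_j')$. Let $w\in L_1(\mathbb R)$ be nonnegative on $P$ and nonpositive outside $P$. Suppose that $W(x)=\int w(t)(t-x)^{-1}dt$ converges absolutely at all the endpoints, and that $|W(x_j')-W(x_j)|\le L(x_j'-x_j)$. Then*

$$\int_Pw\le L|P|^2/4.$$

*Proof.* We may assume $P\ne\emptyset$. Put

$$k(t)=\sum_j\Big(\frac1{t-x_j'}-\frac1{t-x_j}\Big).$$

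For $t\notin\overline P$ we have $k(t)=\int_P(t-x)^{-2}dx>0$. For $t\in P$,

$$-k(t)=\int_{\mathbb R\setminus P}\frac{dx}{(t-x)^2}\ge\int_{|x-t|>|P|/2}\frac{dx}{(t-x)^2}=\frac4{|P|}.$$

Hence $4|P|^{-1}\int_Pw\le-\int wk\le L|P|$. □

Fix a bounded interval $(a,b)$ and a convex open set $\mathcal O\subset\mathbb C$ containing it. Let $\mathcal H$ denote the functions that are holomorphic in $\mathcal O$ and real on $(a,b)$. For $v\in L_1(a,b)$ put

$$\mathcal Cv(z)=\int_a^b\frac{v(t)}{t-z}\,dt,\qquad\operatorname{Im}z>0.$$

We use the same symbol for the nontangential boundary values, which exist almost everywhere. By M. Riesz's theorem, $\mathcal C$ is bounded on $L_p(a,b)$ for $1<p<\infty$.

**Lemma 2.4.** *Let the functions $\nu_n\ge-M$ be bounded in $L_1(a,b)$, and let $R_n\in\mathcal H$ be locally uniformly bounded. If $\mathcal C\nu_n-R_n\to0$ in measure on a set $G\subset(a,b)$ with $|G|>0$, then $\int\chi\nu_n\to0$ for every $\chi\in C_0^\infty(a,b)$.*

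*Proof.* Passing to subsequences, we may assume that $\nu_n\,dt$ converges weakly to a measure $\nu$ on $[a,b]$, and that $R_n\to R\in\mathcal H$ locally uniformly. We must show that $\nu=0$ on $(a,b)$.

Choose a disc $\Delta$ centered on $(a,b)$ with $\overline\Delta\subset\mathcal O\setminus\{a,b\}$ and $|G\cap\Delta|>0$. Let $\Delta^+$ be its upper half. The function $\Gamma_n=\mathcal C(\nu_n+M)$ has nonnegative imaginary part, so $|\Gamma_n+i|\ge\max(1,|\Gamma_n|)$. Thus the functions

$$\Theta_n=\frac{\mathcal C\nu_n-R_n}{\Gamma_n+i}=\frac{\Gamma_n-M\,\mathcal C1-R_n}{\Gamma_n+i}$$

are bounded in $\Delta^+$ by one constant $K\ge1$. They tend to zero in measure on $G\cap\Delta$.

Fix $z\in\Delta^+$, and let $\lambda$ be harmonic measure for $\Delta^+$ at $z$. On the diameter, $\lambda$ is equivalent to Lebesgue measure. The inequality $\ln|\Theta_n(z)|\le\int\ln|\Theta_n|\,d\lambda$ gives

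$$\limsup|\Theta_n(z)|\le K\varepsilon^{\lambda(G\cap\Delta)}\qquad(0<\varepsilon<1).$$

So $\Theta_n(z)\to0$. Since $\Gamma_n(z)$ is bounded, $\mathcal C\nu=R$ in $\Delta^+$, and hence in the whole upper part of $\mathcal O$. As $R$ is real on $(a,b)$, the Stieltjes inversion formula gives $\nu=0$ there. □

**Lemma 2.5.** *Let $q_n,\ell_n\in\mathcal H$, let $e_n$ be real measurable functions on $(a,b)$, and put $\nu_n=q_ne_n$. The following conditions cannot all hold:*

*(i) the $e_n$ are uniformly bounded and tend weakly to zero, while the $\nu_n$ are uniformly bounded below and bounded in $L_1$;*

*(ii) $\ell_n\to0$ pointwise, and the functions*

$$R_n(z)=\int_a^b\frac{q_n(t)-q_n(z)}{t-z}\,e_n(t)\,dt-q_n(z)\ell_n(z)$$

*are locally uniformly bounded in $\mathcal O$;*

*(iii) for some interval $I\subset(a,b)$ and some $\varkappa>0$, we have $e_n>0$ a.e. on $I$ and $|\{t\in I:\nu_n>-\varkappa\}|\to0$;*

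*(iv) on some set $G$ of positive measure, $e_n\to0$ in measure, and $|\{t\in G:|q_n|>K\}|\to0$ for some $K$.*

*Proof.* Suppose that they hold. Note that $R_n\in\mathcal H$. Choose a smooth function $\chi$ that is positive on an open interval $I'$ compactly contained in the interior of $I$, and zero elsewhere. By (i), (ii) and Cauchy's estimates, the functions

$$W_n(x)=\int_a^b\frac{\chi(t)-\chi(x)}{t-x}\,\nu_n(t)\,dt+\chi(x)R_n(x)$$

have a common Lipschitz constant $L$ on $\overline{I'}$.

Since $q_n$ is analytic, $P_n=\{t\in I':q_n(t)>0\}$ is a finite union of intervals. At each endpoint $x$ we have $\chi(x)q_n(x)=0$, and therefore

$$W_n(x)=\int_a^b\frac{\chi(t)\nu_n(t)}{t-x}\,dt.$$

This integral converges absolutely, because $\chi q_n$ is smooth and $e_n$ is bounded. By (iii), $\chi\nu_n$ has the signs required in Lemma 2.3, and $|P_n|\to0$. Hence $\int_{P_n}\chi\nu_n\to0$. Using (iii) once more, we obtain

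$$\limsup\int\chi\nu_n\le-\varkappa\int\chi<0.\tag{9}$$

Next we show that $\mathcal Ce_n\to0$ in $L_2(G)$. For a polynomial $h$, the difference $h\,\mathcal Ce_n-\mathcal C(he_n)$ is a polynomial of bounded degree whose coefficients tend to zero. With all norms taken on $(a,b)$,

$$\|1_G\mathcal Ce_n\|_2\le\|1_G-h\|_4\|\mathcal Ce_n\|_4+C\|he_n\|_2+o(1)\le C'\|1_G-h\|_4+o(1).$$

Here $C'$ does not depend on $h$, and polynomials are dense in $L_4$. This proves the claim.

Finally,

$$\mathcal C\nu_n-R_n=q_n(\mathcal Ce_n+\ell_n).$$

By (iv) and the claim, the right side tends to zero in measure on $G$. Lemma 2.4 now contradicts (9). □

## 3. Convergence of minimizing sequences

We begin with the set (2), where the error can be computed. The barrier of the linear constraint pushes $u_\alpha$ along directions on which $A$ is almost zero, and the barrier of the ball limits this displacement. Put

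$$N_\tau=(A^*A+\tau)^{-1},\qquad\mu(\tau)=\langle N_\tau c,c\rangle,\qquad\kappa(\tau)=-\frac{\tau\mu'(\tau)}{\mu(\tau)}=\frac{\tau\|N_\tau c\|^2}{\mu(\tau)}\in(0,1].$$

**Theorem 3.1.** *Let $A$ be injective and let $U$ be given by (2). If*

$$\|u_*\|<r,\qquad\langle c,u_*\rangle=\beta,\qquad\psi=0,\tag{10}$$

*then $\tau_\alpha=2\alpha/(r^2-\|u_\alpha\|^2)$ is of exact order $\alpha$, and*

$$\|u_\alpha-u_*\|^2=\frac{\kappa(\tau_\alpha)}{2+\kappa(\tau_\alpha)}\,(r^2-\|u_*\|^2)+o(1)\qquad(\alpha\to0).\tag{11}$$

*In this case $u_\alpha\to u_*$ if and only if $\kappa(\tau)\to0$ as $\tau\to0$. If (10) does not hold, then $u_\alpha\to u_*$.*

*Proof.* Put $e=u_\alpha-u_*$, $\rho=r^2-\|u_\alpha\|^2$, $s=\beta-\langle c,u_\alpha\rangle$ and $\tau=\tau_\alpha$. Let $\rho_*,s_*$ be the corresponding slacks at $u_*$. The optimality condition for (4) is

$$A^*Ae+\psi+\tau u_\alpha+(\alpha/s)c=0.$$

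Multiplication by $e$ gives

$$\|Ae\|^2+\langle\psi,e\rangle+\alpha\Big(\frac{\|e\|^2+\rho_*}{\rho}+\frac{s_*}{s}\Big)=2\alpha.$$

All terms are nonnegative. Hence $e\rightharpoonup0$, $\rho\ge\rho_*/2$ and $s\ge s_*/2$. If $\rho_*=0$, then $\|u_\alpha\|\le\|u_*\|$, and so $e\to0$.

Let $\rho_*>0$. Then $\tau$ is of exact order $\alpha$, and $\psi=-\lambda c$ with $\lambda\ge0$ and $\lambda s_*=0$. With $\vartheta=\alpha/s-\lambda$, we have

$$e=-\tau N_\tau u_*-\vartheta N_\tau c.$$

Since $A$ is injective, $\tau N_\tau\to0$ strongly. If $s_*>0$, then $\vartheta=O(\tau)$ and $e\to0$. If $s_*=0$, the Cauchy–Schwarz inequality for the form of $N_\tau$ gives

$$s=-\langle c,e\rangle=o\big(\sqrt{\tau\mu(\tau)}\big)+\vartheta\mu(\tau).\tag{12}$$

Two cases remain.

(I) Let $\lambda>0$. Then $c\in R(A^*)$, so $\mu(\tau)$ has a finite positive limit and $\|N_\tau c\|=O(\tau^{-1/2})$. Also $\lambda s=\langle\psi,e\rangle\le2\alpha$. By (12), $\vartheta=o(\sqrt\tau)$, and again $e\to0$.

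(II) Let $\lambda=0$, which is the case (10). Now $\vartheta=\alpha/s$, and (12) gives $s^2/(\alpha\mu(\tau))\to1$. Consequently

$$\|e\|^2=\frac\alpha\tau\,\kappa(\tau)+o(1)=\frac\rho2\,\kappa(\tau)+o(1).$$

Together with $\rho=\rho_*-\|e\|^2+o(1)$, this proves (11). By the implicit function theorem $\tau_\alpha$ is continuous in $\alpha$, so it takes all small positive values as $\alpha\to0$. This gives the criterion. □

**Example.** Minimize $\int_0^1x^2dt$ subject to $x'=u$, $x(0)=0$, $\|u\|_{L_2}\le1$ and $x(1)\le0$. Here $u_*=0$ and $c=1$. The function $x=AN_\tau c$ solves $\tau x''=x$, $x(0)=0$, $\tau x'(1)=1$. Hence $\mu(\tau)=\tau^{-1/2}\tanh\tau^{-1/2}$, so $\kappa(\tau)\to1/2$ and $\|u_\alpha\|^2\to1/5$.

From now on $U$ is given by (3). The question is whether the influence of the barrier on the active set $E$ reaches the inactive set $S$. We first show that it does not if $A$ is local up to compact operators.

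Let $\mathcal M$ be the set of real functions $h\in L_\infty(\Omega)$ for which there is a bounded operator $T_h$ on $F$ such that

$$A(hv)=T_hAv\quad(v\in H),\qquad T_h-T_h^*\text{ is compact}.$$

**Theorem 3.2.** *Suppose that one of the following conditions holds:*

*(i) $\mathcal M$ is dense in $L_2(\Omega)$, and $f\in A(U)$;*

*(ii) $C_0^\infty(\Omega)\subset\mathcal M$, and $H_0^k(\Omega;\mathbb R^m)\subset R(A^*)\subset H^k_{loc}(\Omega;\mathbb R^m)$ for some integer $k\ge1$, while $f\in F$ is arbitrary.*

*Then $\operatorname{dist}(u_n,U_*)\to0$ for every barrier sequence.*

*Proof.* It suffices to show that every subsequence has a further subsequence converging to a solution. By Lemma 2.1 we may assume that

$$u_n\rightharpoonup u_*\in U_*,\qquad y_n:=\alpha_n^{-1/2}Ae_n\rightharpoonup y,$$

and that $|e_n|^2$ has a weak-star limit $\theta$. By Lemma 2.2 we need only prove that $\theta=0$ on $S$. Put $g=A^*y$ and $\zeta_n=\alpha_n^{-1/2}(f_n-f)$, so that $\zeta_n\to0$.

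For $h\in\mathcal M$, multiply (7) by $h^2e_n/\alpha_n$. By (5),

$$\int h^2\nu_n\le-\langle y_n-\zeta_n,T_h^2y_n\rangle.$$

The operator $T_h^2$ differs from $T_h^*T_h$ by a compact operator, so its quadratic form is sequentially weakly lower semicontinuous. Lemma 2.2 yields

$$2\int h^2\theta-\int_Eh^2\le-\langle y,T_h^2y\rangle=-\lim_{n\to\infty}\alpha_n^{-1/2}\int h^2g\cdot e_n.\tag{13}$$

We next determine the sign of $g$ on $Z=\{\psi=0\}$. Let $v\in U$ be equal to $u_*$ outside $Z$. By (6), $q_n\cdot(v-u_*)\le1+\nu_n$. Hence (7) gives

$$\langle A^*(y_n-\zeta_n),v-u_*\rangle=-\sqrt{\alpha_n}\int q_n\cdot(v-u_*)\ge-C\sqrt{\alpha_n}.$$

Thus $\langle g,v-u_*\rangle\ge0$. Since $v$ is arbitrary on $Z$, for almost every $t\in Z$ we have

$$g(t)\cdot(v-u_*(t))\ge0\quad\text{whenever }|v|\le1.\tag{14}$$

In particular, $g=0$ on $S$.

(I) Under condition (i), $\psi=0$, so $g\cdot e_n\ge0$ a.e. Then (13) gives $2\int h^2\theta\le\int_Eh^2$ for $h\in\mathcal M$. By density this holds for $h=1_S$, and so $\theta=0$ on $S$.

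(II) Assume (ii). Each $w\in H_0^k$ has the form $A^*p$, so the sequence $\alpha_n^{-1/2}\int w\cdot e_n=\langle p,y_n\rangle$ converges. By the Banach–Steinhaus theorem its limit $\xi(w)$ is a bounded functional on $H_0^k$. Thus

$$\xi(w)=\sum_{|j|\le k}\int\xi_j\cdot\partial^jw,\qquad\xi_j\in L_2.$$

The weak derivatives of $g$ up to order $k$ vanish a.e. on $\{g=0\}$. We use the Calderón–Zygmund differentiability theorem [17, Section 3.4]: at almost every point, a function in $H^l_{loc}$ differs from its Taylor polynomial of order $l$ by $o(\rho^{l+d/2})$ in the $L_2$-norm on the ball of radius $\rho$. Applying it to the derivatives of $g$, we get, for almost every $t_0\in S$,

$$\|\partial^jg\|_{L_2(B(t_0,\rho))}=o(\rho^{k-|j|+d/2}),\qquad|j|\le k.$$

Choose such a point that is also a Lebesgue point of $\theta$, of $1_E$ and of all $|\xi_j|^2$. Take a nonzero smooth function $h$ supported in the unit ball, and put $h_\rho(t)=h((t-t_0)/\rho)$. Then

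$$\|h_\rho^2g\|_{H^k}=o(\rho^{d/2}),\qquad\|\xi_j\|_{L_2(B(t_0,\rho))}=O(\rho^{d/2}).$$

So $\xi(h_\rho^2g)=o(\rho^d)$. Apply (13) to $h_\rho$, divide by $\rho^d$, and let $\rho\to0$. We obtain $\theta(t_0)=0$. □

**Example.** Let $Au=x\in L_2(0,1;\mathbb R^N)$, where

$$x'=B(t)x+D(t)u,\qquad x(0)=0,\qquad B,D\in L_\infty.$$

This gives the tracking functional of [8]. Write $A=VD$, where $V$ is the compact solution operator of the system. For smooth $h$ we have $A(hu)=hx-V(h'x)$, so (i) applies to every attainable target.

Further, $R(V^*)=\{p\in H^1:p(1)=0\}$. If $D$ is Lipschitz and has rank $m$ throughout $[0,1]$, then (ii) holds with $k=1$. The barrier controls then converge in $L_2$ for every target, whatever the singular arcs and switching points of the optimal control.

Similarly, let $A=(-\Delta)^{-1}$ on $L_2(\Omega)$ with Dirichlet conditions. For $h\in C_0^\infty(\Omega)$ we may take

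$$T_hx=hx+A(2\nabla h\cdot\nabla x+x\Delta h).$$

The second term is compact, since $A$ extends to a map from $H^{-1}$ to $H_0^1$. Interior regularity gives (ii) with $k=2$.

We now turn to divergence. Let $\Omega=(a,b)$ and $m=1$. We say that $A$ has the *division property* if there is a convex open set $\mathcal O\subset\mathbb C$ containing $(a,b)$ such that every $q=A^*p$ extends holomorphically to $\mathcal O$ and

$$\Big|\int_a^b\frac{q(t)-q(z)}{t-z}\,v(t)\,dt\Big|\le C(z)\,\|p\|\,\|Av\|\qquad(p\in F,\ v\in H,\ z\in\mathcal O),\tag{15}$$

where $C(z)$ is locally bounded.

**Example.** Let $0<a<b$, $F=L_2(0,\infty)$ and $(Av)(s)=\int_a^be^{-st}v(t)\,dt$. The integral in (15) equals

$$-\int_0^\infty p(s)\int_0^se^{-(s-\eta)z}(Av)(\eta)\,d\eta\,ds.$$

By Young's inequality, (15) holds in the right half-plane with $C(z)=1/\operatorname{Re}z$.

For the moment operator $Av=(\int_0^1t^kv\,dt)_{k\ge0}$, which is bounded into $l_2$ by Hilbert's inequality, the integral equals $\sum_kp_k\sum_{j<k}z^{k-1-j}(Av)_j$. So (15) holds in the unit disc with $C(z)=1/(1-|z|)$. Both operators are injective.

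**Theorem 3.3.** *Suppose that:*

*(i) $A$ is injective and has the division property;*

*(ii) on some subinterval $I$, either $u_*=1$ a.e. or $u_*=-1$ a.e.*

*Then, for every nearly central sequence and every measurable $G\subset S$ with $|G|>0$,*

$$\liminf_{n\to\infty}\|u_n-u_*\|_{L_2(G)}>0.$$

*Moreover, the following are equivalent: (a) some nearly central sequence converges in norm; (b) $|u_*|=1$ a.e.; (c) the problem is wellposed in the sense of Tikhonov.*

*Proof.* By symmetry we may take $u_*=-1$ on $I$. Suppose, after passing to a subsequence, that $e_n\to0$ in $L_2(G)$. We verify the four conditions of Lemma 2.5 with $\ell_n=0$.

The first follows from Lemma 2.1 and injectivity.

The analytic function $\psi\in R(A^*)$ vanishes on $G$, so it vanishes identically. By (7),

$$q_n=A^*p_n,\qquad p_n=(f_n-f-Ae_n)/\alpha_n.$$

Lemma 2.1 gives $\|p_n\|\,\|Ae_n\|=O(1)$. The second condition now follows from (15).

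On $I$ we have $e_n=1+u_n>0$ and $\int_Ie_n\to0$. Thus $e_n\to0$ in measure on $I$. There, by (8),

$$\nu_n=w_n^+\frac{e_n}{2-e_n}-w_n^-+w_n^0e_n.$$

This gives the third condition with $\varkappa=1/(2M)$.

Finally, shrink $G$ so that $|u_*|\le1-\varepsilon$ on it for some $\varepsilon>0$. By (8), the $q_n$ are uniformly bounded on the sets $\{t\in G:|e_n|\le\varepsilon/2\}$. This gives the fourth condition, and Lemma 2.5 yields a contradiction.

In particular, (a) implies (b). Every minimizing sequence converges weakly to $u_*$, so (b) implies (c) by Lemma 2.2. By Lemma 2.1, (c) implies (a). □

Under the conditions of this theorem, the numerical sequence $u_n(t)$ diverges for almost every $t\in S$. Indeed, on a set where it converges, its limit must be the weak limit $u_*$, and dominated convergence applies.

For convolutions, the two kinds of behavior meet at a sharp threshold. Let $\Omega$ be the unit ball of $\mathbb R^d$, let $m=1$ and $F=L_2(\mathbb R^d)$, and define

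$$\widehat{Av}(\omega)=\sigma(|\omega|)\,\hat v(\omega).\tag{16}$$

Here $v$ is extended by zero, the Fourier transform is unitary, and $\sigma:[0,\infty)\to(0,\infty)$ is nonincreasing. The operator $A$ is injective.

**Theorem 3.4.** *Let $A$ be given by (16).*

*(i) If $\sigma(s+1)/\sigma(s)\to1$ as $s\to\infty$, then for every $f\in A(U)$ every barrier sequence converges in norm to $u_*$.*

*(ii) If $\limsup_{s\to\infty}\sigma(s+1)/\sigma(s)<1$ and $d=1$, then $A$ has the division property.*

*(iii) Let $\limsup_{s\to\infty}\sigma(s+1)/\sigma(s)<1$ and $d\ge2$. Let $f=Au_*$, where $u_*\in U$ is radial, equals one of the bounds on a spherical shell, and $|S|>0$. Then $\liminf_{\alpha\to0}\|u_\alpha-u_*\|>0$.*

*Consequently, if $\lim_{s\to\infty}\sigma(s+1)/\sigma(s)$ exists, the central path converges in norm for all $f\in A(U)$ if and only if this limit is $1$.*

*Proof.* (i) Let $h$ be real with $\hat h\in C_0^\infty(\mathbb R^d)$. Define

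$$\widehat{T_hp}(\omega)=(2\pi)^{-d/2}\int\hat h(\omega-\eta)\,\frac{\sigma(|\omega|)}{\sigma(|\eta|)}\,\hat p(\eta)\,d\eta.$$

The kernel is supported in a set $|\omega-\eta|\le L$. By monotonicity and the hypothesis, the quotient is bounded on this set and tends uniformly to $1$ as $|\omega|\to\infty$. By Schur's test, the difference between $T_h$ and multiplication by $h$ is a norm limit of Hilbert–Schmidt operators. Also $A(hv)=T_hAv$. Hence $h|_\Omega\in\mathcal M$. These restrictions are dense in $L_2(\Omega)$, and Theorem 3.2(i) applies.

In (ii) and (iii), the hypothesis and monotonicity give constants $C,\gamma>0$ with

$$\sigma(s)\le Ce^{-\gamma(s-\eta)}\sigma(\eta),\qquad0\le\eta\le s.\tag{17}$$

(ii) The function $q=A^*p$ has the extension

$$q(z)=(2\pi)^{-1/2}\int\sigma(|\omega|)\hat p(\omega)e^{i\omega z}d\omega,$$

which is holomorphic in the strip $|\operatorname{Im}z|<\gamma$. Since

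$$\frac{e^{i\omega t}-e^{i\omega z}}{t-z}=i\int_0^\omega e^{i\eta t}e^{i(\omega-\eta)z}d\eta,$$

the integral in (15) equals

$$i\int\sigma(|\omega|)\hat p(\omega)\int_0^\omega\hat v(-\eta)e^{i(\omega-\eta)z}d\eta\,d\omega.$$

By (17) and Young's inequality, its modulus is at most $2C(\gamma-|\operatorname{Im}z|)^{-1}\|p\|\,\|Av\|$.

(iii) We apply Lemma 2.5 in the variable $t=|x|^2$, where $x\in\Omega$. We identify radial functions of $\omega$ with functions of $|\omega|$.

Let $j_z(\omega)$ be the mean of $\exp(i\sqrt z\,\omega\cdot\xi)$ over $|\xi|=1$. It is radial in $\omega$, entire in $z$ and real for real $z$. It satisfies

$$(\Delta_\omega+z)j_z=0,\qquad|j_z(\omega)|\le e^{|\omega|\,|\operatorname{Im}\sqrt z|}.$$

The set

$$\mathcal O=\{z:\operatorname{Re}z>0,\ |z|<2,\ |\operatorname{Im}\sqrt z|<\gamma\}$$

contains $(0,1)$. It is convex, because $2|\operatorname{Im}\sqrt z|^2=|z|-\operatorname{Re}z$. For radial $p$ we have $A^*p(x)=q(|x|^2)$, where

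$$q(z)=(2\pi)^{-d/2}\int\sigma\hat p\,j_z\,d\omega$$

belongs to $\mathcal H$. For radial $v\in H$ put

$$X_z(\omega)=\int_\Omega\frac{j_{|x|^2}(\omega)-j_z(\omega)}{|x|^2-z}\,v(x)\,dx.$$

Then $(\Delta_\omega+z)X_z=-(2\pi)^{d/2}\hat v$.

Fix $\rho>0$ so small that the first Dirichlet eigenvalue of the ball $B_\rho=\{|\omega|<\rho\}$ exceeds $3$. Then $j_z(\rho)\ne0$ for $z\in\mathcal O$. Put

$$\ell(z)=X_z(\rho)/j_z(\rho),\qquad X=X_z-\ell(z)j_z.$$

We have $\ell\in\mathcal H$, and Fubini's theorem gives

$$\int_\Omega\frac{q(|x|^2)-q(z)}{|x|^2-z}\,v(x)\,dx-q(z)\ell(z)=(2\pi)^{-d/2}\int\sigma\hat p\,X\,d\omega.\tag{18}$$

We estimate $X$, with constants that are uniform for $z$ in compact subsets of $\mathcal O$. The function $X$ solves the same equation as $X_z$ and vanishes on $\partial B_\rho$. The Poincaré inequality, followed by the divergence theorem, gives

$$\|X\|_{L_2(B_\rho)}+|X'(\rho)|\le C\|\hat v\|_{L_2(B_\rho)}\le C'\|Av\|.$$

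For $s\ge\rho$, the function $Y(s)=s^{(d-1)/2}X(s)$ satisfies $Y(\rho)=0$ and

$$Y''+\Big(z-\frac{(d-1)(d-3)}{4s^2}\Big)Y=-(2\pi)^{d/2}s^{(d-1)/2}\hat v(s).$$

Since $s^{-2}$ is integrable on $[\rho,\infty)$, variation of constants and Gronwall's inequality give

$$|Y(s)|\le C\Big(e^{\gamma's}|X'(\rho)|+\int_\rho^se^{\gamma'(s-\eta)}\eta^{(d-1)/2}|\hat v(\eta)|\,d\eta\Big),$$

where $\gamma'=|\operatorname{Im}\sqrt z|<\gamma$. By (17) and Young's inequality, $\|\sigma X\|_{L_2(\mathbb R^d)}\le C\|Av\|$. Thus the modulus of (18) is at most $C\|p\|\,\|Av\|$.

Suppose now that $u_{\alpha_n}\to u_*$ for some $\alpha_n\to0$. By uniqueness, the $u_{\alpha_n}$ are radial. Take $v=e_n$ and $p=-Ae_n/\alpha_n$ above, and denote the resulting functions by $\tilde q_n$ and $\ell_n$. By (7), $\tilde q_n(|x|^2)=\varphi'(u_{\alpha_n}(x))$. Also $\ell_n\to0$ pointwise.

For radial integrands, $dx$ becomes $c_dt^{d/2-1}dt$ with $c_d>0$. Define $\tilde e_n(t)=c_dt^{d/2-1}e_n(x)$ for $|x|^2=t$. By (18) and Lemma 2.1, the functions $\tilde q_n,\ell_n,\tilde e_n$ satisfy condition (ii) of Lemma 2.5. The weight $t^{d/2-1}$ is bounded, and it is bounded away from zero on compact subsets of $(0,1)$. So conditions (i), (iii) and (iv) follow as in the proof of Theorem 3.3, with $I$ and $G$ chosen away from $0$. This contradiction proves (iii).

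For the last assertion, sufficiency is (i). For necessity, take $f=Au_*$ with $u_*=0$ for $|x|<1/2$ and $u_*=-1$ elsewhere in $\Omega$. Then apply (ii) and Theorem 3.3 if $d=1$, and (iii) if $d\ge2$. □

Thus the barrier method regularizes deconvolution with the symbols $(1+|\omega|^2)^{-p}$, $p>0$, and $e^{-|\omega|^p}$, $0<p<1$. It does not regularize deconvolution with the Poisson kernel or the Gaussian kernel, in any dimension. The failure occurs already for exact data.

## 4. Stabilization of minimizing sequences

### 4.1. The stabilized barrier method

Let $U$ be given by (3). We keep the logarithmic barrier and add a Tikhonov term. Let $u_n$ be the solution of

$$\|Au-f_n\|^2+\varepsilon_n\|u\|^2+2\alpha_n\Phi(u)\to\inf,\tag{19}$$

where $\alpha_n>0$ and $\varepsilon_n\ge0$ tend to zero, and $\|f_n-f\|\le\delta_n$ with $\delta_n^2=o(\alpha_n+\varepsilon_n)$.

Sufficient conditions in which the stabilizer dominates the other perturbations are classical; see [15]. Part (i) below is of this kind. Part (ii) shows that for severely ill-posed problems the condition cannot be weakened, although the barrier is itself strongly convex.

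### 4.2. Convergence and rate of convergence

**Theorem 4.1.** *Let $A$ be injective, and let $u_n$ be defined by (19).*

*(i) If $\varepsilon_n/\alpha_n\to\infty$, then $u_n\to u_*$.*

*(ii) If the conditions of Theorem 3.3 hold and $|S|>0$, then $u_n\to u_*$ only if $\varepsilon_n/\alpha_n\to\infty$.*

*Proof.* The optimality condition for (19) is

$$A^*(Au_n-f_n)+\varepsilon_nu_n+\alpha_n\varphi'(u_n)=0.$$

Multiplying by $e_n$ and using (5) and (6), we get

$$\|Ae_n\|^2+\varepsilon_n\|e_n\|^2\le\delta_n\|Ae_n\|+\alpha_n|\Omega|-\varepsilon_n\langle u_*,e_n\rangle.\tag{20}$$

Hence $Ae_n\to0$ and $e_n\rightharpoonup0$. Under the assumption of (i),

$$\|e_n\|^2\le\frac{\delta_n^2/4+\alpha_n|\Omega|}{\varepsilon_n}-\langle u_*,e_n\rangle\to0.$$

If $\varepsilon_n/\alpha_n$ is bounded along a subsequence, this subsequence is nearly central, with $w_n^\pm=1$ and $w_n^0=\varepsilon_nu_n/\alpha_n$. Theorem 3.3 then gives (ii). □

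The stabilized method has the rate known for constrained Tikhonov regularization [13]. Suppose that $u_*$ is the projection of some $A^*w$ onto $U$. Then $-\langle u_*,e_n\rangle\le\|w\|\,\|Ae_n\|$. With $\varepsilon_n=\delta_n$ and $\alpha_n=\delta_n^2$, inequality (20) gives $\|u_n-u_*\|=O(\delta_n^{1/2})$.

We finish by noting two questions that the divergence results leave open. One concerns active sets of positive measure that contain no interval on which the solution is constant. The other concerns nonradial solutions in dimension $d\ge2$.
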